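# The Shape of Exploration in Post Reinforcement Learning Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent can explore by perturbing all of its actions slightly or a few of them a lot. Existing guarantees for estimating dynamic treatment effects from its logs depend only on the variance of these perturbations. We ask whether their shape matters, and show that with two or more stages it determines the rate. In a linear structural nested mean model, the effective sample size at a stage is, up to constants, the sum of squares of the $N$ largest perturbations at that stage, where $N$ is the effective sample size at the next stage. A moment estimator with soft-thresholded instruments attains the corresponding rate under adaptive data collection, with finite-sample confidence regions. We prove a matching lower bound for arbitrary scalar exploration noise. With $L$ stages and exploration variance $i^{-\alpha}$ in episode $i$, the minimax mean squared error is of order $n^{-(1-\alpha)}$ under $\epsilon$-greedy exploration and $n^{-(1-\alpha)^L}$ under Gaussian dithering. We also find the exact local minimax constant for constant effects, and the minimax rates under smooth dynamics.

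## 1. Introduction

The logs of reinforcement learning (RL) agents are often reused to evaluate other policies and to attribute a final outcome to earlier decisions. This is possible because the agent randomizes. An agent with a few options usually switches at random on rare occasions, as in $\epsilon$-greedy exploration. An agent that sets a dose or a price usually *dithers*, adding a little noise to every decision. In both cases the variance is reduced over time, say as $i^{-\alpha}$ in episode $i$.

With one decision per unit, the variance is an adequate summary. Weighted estimators permit inference for every $\alpha<1$, for discrete treatments (Hadad et al. 2021) and for continuous ones (Lin et al. 2023). Recent work studies the stability conditions behind such Gaussian limits (Shen et al. 2026, Leiner et al. 2026).

With $L$ decisions per unit, $g$-estimation (Robins 2004) recovers the effects backwards, and each stage inherits the errors of later ones. Lewis and Syrgkanis (2021) bound this propagation for independent episodes. The best guarantees we know for adaptive data are those of Syrgkanis and Zhan (2023), henceforth SZ. Their adaptively weighted generalized method of moments (AW-GMM) estimates the first-stage effect at rate $n^{-(1-L\alpha)/2}$. Their theory requires $\alpha<1/(L+1)$ and gives the same bound for $\epsilon$-greedy exploration and for dithering.

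We ask whether two exploration schemes with the same variance are equally informative. They are not. The table shows the effective sample size for the policy value, meaning the reciprocal of the minimax mean squared error, for three schemes with variance of order $i^{-\alpha}$.

| Exploration | Effective sample size | $L=3,\ \alpha=1/2$ |
|---|---|---|
| $\epsilon$-greedy | $n^{1-\alpha}$ | $n^{1/2}$ |
| Pareto dither, tail index $2<\nu<2/\alpha$ | $n^{1-\alpha\sum_{l=0}^{L-1}(1-2/\nu)^l}$ | $n^{5/18}$ at $\nu=3$ |
| Gaussian or bounded dither | $n^{(1-\alpha)^L}$ | $n^{1/8}$ |

Several ingredients have precedents. Discarding weakly encouraged units protects an instrumental variable study against bias (Baiocchi et al. 2010). Thresholded weights give optimal linear estimators under bounded misspecification (Sacks and Ylvisaker 1978; see also Donoho 1994, Armstrong and Kolesár 2021). Error amplification along a chain underlies the offline RL lower bounds of Wang et al. (2021). Our model is correctly specified. The bias at each stage is the estimation error at the next, and we show that iterating the one-step tradeoff gives the minimax rate among all estimators.

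### 1.1. Our Contributions

First, we replace the exploration variance by a thresholded version and define effective sample sizes through a backward recursion. We construct estimators and finite-sample confidence regions that attain them for adaptive agents, with no homoscedasticity assumption and no nuisance estimation (Theorem 1 and Corollary 1).

Second, we show that the recursion gives the minimax rate for each scalar noise scheme (Theorem 2). Under the overlap condition of SZ, the optimal exponent is $(1-\alpha)^L$, of which $1-L\alpha$ is the first-order expansion. Consistent estimation is possible whenever the exploration variances have a divergent sum. In contrast, AW-GMM can be inconsistent once $\alpha>1/L$ (Proposition 1).

Third, for constant effects and variance floor $i^{-\alpha}$, we show that the recursion gives the exact local minimax risk over all adaptive agents (Theorem 3).

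Finally, we determine the rates for polynomial dose effects under smooth dynamics (Theorem 4). The loss across stages persists until the smoothness of the dynamics reaches the degree of the polynomial.

The horizon $L$ is fixed throughout, and constants may be exponential in it. Our confidence regions have the optimal order of width but are conservative. We do not claim a Gaussian approximation. Proofs are in the appendices.

## 2. Setup

### 2.1. Episodes and Blip Functions

An episode is a sequence $(S_1,T_1,\dots,S_L,T_L,Y)$ of states, treatments $T_j\in\mathcal T\subset\mathbb R^p$, and a final outcome. Write $H_j=(S_{1:j},T_{1:j-1})$. An *environment* specifies the law of $S_1$, of each $S_{j+1}$ given $(H_j,T_j)$, and of $Y$ given $(H_L,T_L)$.

Fix a deterministic evaluation policy $\pi^*$ with mean outcome $\theta_0^*$. Let $V_j(h,t)$ be the mean outcome when $t$ is assigned at history $h$ and $\pi^*$ is followed afterwards. We use the bilinear model of SZ, with its bounds normalized to one.

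**Assumption 1 (Bilinear blips).** For known features $X_j=X_j(H_j)$, and for all histories and treatments,
$$V_j(H_j,T_j)-V_j(H_j,\pi^*(H_j))=\Phi_j^\top\theta_j^*,\qquad \Phi_j=(T_j-\pi^*(H_j))\otimes X_j\in\mathbb R^d .$$
Treatments, features, $Y$ and each $\theta_j^*$ have Euclidean norm at most $1$. Moreover, $\mathbb E[X_jX_j^\top\mid H_{j-1},T_{j-1}]\succeq\lambda I$ for some $\lambda>0$.

### 2.2. Research Question

**Data.** An *agent* runs $n$ episodes in one environment. It draws $T_{ij}$ from a law $P_{ij}$ that is a known function of the earlier episodes and of $H_{ij}$. We write $\mathbb E_i$ for expectation given the episodes before $i$, and $\mathbb E_{ij}^+$ when $H_{ij}$ is also given.

**Goal.** We want to know which properties of the laws $P_{ij}$ determine the best accuracy for $\theta^*=(\theta_0^*,\dots,\theta_L^*)$. The parameter space $\Theta$ is the product of the closed unit balls.

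**Notation.** Let $s_\eta(x)=\operatorname{sign}(x)(|x|-\eta)_+$ denote soft thresholding. Constants $c,C$, and those in $\asymp$, depend only on $L,d,\lambda$ and on the constant $\kappa$ introduced below. Statements about specific power-law schedules are for $n\to\infty$, with constants that may also depend on the schedule and the noise law.

## 3. Identification and Estimation

Put $\Phi_{i0}=1$ and $R_{ij}=Y_i-\sum_{k\ge j}\Phi_{ik}^\top\theta_k^*$, so that $|R_{ij}|\le M:=2L+2$. Backward induction in Assumption 1 gives the identities behind $g$-estimation (Robins 2004; SZ, Lemmas 1 and 2):
$$\mathbb E_{ij}^+[R_{ij}\mid T_{ij}]=V_j(H_{ij},\pi^*(H_{ij}))\quad(j\ge1),\qquad \mathbb E_iR_{i0}=0. \tag{1}$$
Thus any conditionally centered function of $T_{ij}$ is a valid instrument.

### 3.1. Thresholded Variance

For a law $P$ on $\mathcal T$ and $\eta\ge0$, define
$$\operatorname{Var}_\eta(P)=\inf_{\|u\|=1,\ z\in\mathbb R}\mathbb E_P\,s_\eta(u^\top T-z)^2 .$$
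This is the variance left, in the worst direction, after subtracting any function bounded by $\eta$. At $\eta=0$ it is the least eigenvalue of the covariance matrix, and it vanishes for $\eta\ge1$. Its square root is $1$-Lipschitz in $\eta$, so
$$\operatorname{Var}_\eta(P)\ge\big(\sqrt{\operatorname{Var}_0(P)}-\eta\big)_+^2. \tag{2}$$

**Assumption 2 (Exploration profile).** There are nonrandom, continuous, nonincreasing functions $q_{ij}\ge0$ with $\operatorname{Var}_\eta(P_{ij})\ge q_{ij}(\eta)$ for all $\eta\ge0$. Their sums $Q_j=\sum_{i\le n}q_{ij}$ satisfy $Q_j(0)>0$.

The *effective sample sizes* are
$$N_L=Q_L(0),\qquad N_j=\min_{\eta\ge0}\big\{Q_j(\eta)+\eta^2N_{j+1}\big\}\quad(1\le j<L),\qquad N_0=N_1. \tag{3}$$
They satisfy $0<N_1\le\dots\le N_L\le n$.

To interpret (3), move $\theta_j$ by one unit. The next feature can be any bounded function of $T_j$, so moving $\theta_{j+1}$ by $\eta$ can mask the part of the stage-$j$ perturbation that lies below $\eta$. The unmasked part carries information $Q_j(\eta)$, and the second move carries information $\eta^2N_{j+1}$.

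The next lemma builds instruments from the unmasked part.

**Lemma 1 (Thresholded instruments).** Suppose $\operatorname{Var}_\eta(P)\ge q\ge0$. There is a function $a:\mathcal T\to\mathbb R^p$, with coordinates $a_l(t)=s_\eta(v_l^\top t-z_l)$, such that under $P$
$$\mathbb Ea=0,\qquad \mathbb E[aT^\top]=qI,\qquad \mathbb Ea_l^2+\eta\,\mathbb E|a_l|\le q,\qquad |a_l|\le2 .$$
For $q>0$, the pair $(v_l,z_l)$ minimizes the convex function $\frac12\mathbb E\,s_\eta(v^\top T-z)^2-q\,e_l^\top v$, where $e_l$ is the $l$-th coordinate vector.

### 3.2. The Estimator and the Confidence Region

Let $a_{ij}$ be a function chosen before $T_{ij}$ is drawn and then evaluated at $T_{ij}$. We require the following.

**Property 1 (Balanced instruments).** There are nonrandom $w_{ij}\ge0$ whose sums $W_j=\sum_iw_{ij}$ satisfy $0<W_1\le\dots\le W_L\le n$, such that almost surely, for each coordinate $l$:

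- **(a)** $\mathbb E_{ij}^+a_{ij}=0$, $\ \mathbb E_{ij}^+[a_{ij}T_{ij}^\top]=w_{ij}I$, $\ \mathbb E_{ij}^+a_{ijl}^2\le w_{ij}$, and $|a_{ijl}|\le2$.
- **(b)** $\sum_i\mathbb E_i\big\|\mathbb E_{ij}^+[a_{ijl}\Phi_{ik}]\big\|\le\kappa\sqrt{W_jW_{j+1}}$ for all $k>j$.

Set $A_{ij}=a_{ij}\otimes X_{ij}$ for $j\ge1$, and set $W_0=W_1$ and $A_{i0}=W_0/n$. Define
$$m_j(\theta)=\sum_{i=1}^nA_{ij}\Big(Y_i-\sum_{k\ge j}\Phi_{ik}^\top\theta_k\Big),\qquad \mathcal L(\theta)=\sum_{j=0}^L\frac{\|m_j(\theta)\|^2}{W_j},$$
and let $\hat\theta$ minimize $\mathcal L$ over $\Theta$.

For inference we invert the moments, following Anderson and Rubin (1949). With $\delta\in(0,1)$ and $x=\log(2d(L+1)/\delta)$, let
$$\mathcal C_\delta=\Big\{\theta\in\Theta:\ \|m_j(\theta)\|_\infty\le M\big(\sqrt{2W_jx}+2x\big)\text{ for }0\le j\le L\Big\}.$$
Write $\operatorname{diam}_j\mathcal C_\delta$ for the diameter of its projection on $\theta_j$, taken to be zero if the set is empty. The estimator and the coordinate ranges of this region are computed by convex programs.

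## 4. Consistency and Finite-Sample Inference

**Theorem 1.** Under Assumption 1 and Property 1(a), $\mathbb P(\theta^*\in\mathcal C_\delta)\ge1-\delta$. If Property 1(b) also holds, then for all $n$ and $0\le j\le L$,
$$\mathbb E\|\hat\theta_j-\theta_j^*\|^2\le\frac{C}{1+W_j},\qquad \mathbb E\operatorname{diam}_j\mathcal C_\delta\le C\sqrt{\frac{\log(2/\delta)}{1+W_j}} .$$

**Corollary 1.** Under Assumptions 1 and 2, choose $\eta_j$ with $Q_j(\eta_j)=N_j/2$. Obtain $a_{ij}$ from Lemma 1 with $(P,\eta,q)=(P_{ij},\eta_j,q_{ij}(\eta_j))$. Then Property 1 holds with $W_j=N_j/2$ and $\kappa=3$. In particular, the mean squared error for $\theta_j^*$ is at most $C/(1+N_j)$.

**Example 1 (Categorical treatment).** Let $\mathcal T=\{0,e_1,\dots,e_p\}$, and let an adaptive agent give each treatment probability at least $\epsilon_i$ in episode $i$. For any unit vector $u$, the values of $u^\top T$ span an interval of length at least $p^{-1/2}$. We may therefore take $q_{ij}(\eta)=\epsilon_i(\tfrac12p^{-1/2}-\eta)_+^2$. Then (3) gives $N_j\asymp\sum_i\epsilon_i$ at every stage, so the exponent does not depend on the horizon.

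## 5. Minimax Optimality

### 5.1. A Lower Bound for Each Exploration Scheme

Take $\mathcal T=[0,1]$, $\pi^*\equiv0$, scalar features $X_j=S_j$, and $\lambda=1/4$. Consider the agent
$$T_{ij}=\tfrac12+\xi_{ij}, \tag{4}$$
where each $\xi_{ij}$ is drawn independently of the past from a fixed law with median zero. These laws may vary arbitrarily with $i$ and $j$, provided that at least one is nondegenerate at each stage.

Let $\Lambda_j(x)=\sum_i\mathbb P(|\xi_{ij}|>x)$ and $\rho_j(t)=\inf\{x\ge0:\Lambda_j(x)\le t\}$. Define
$$K_j(m)=\int_0^m\rho_j(t)^2\,dt=\int_0^\infty2x\min\{m,\Lambda_j(x)\}\,dx .$$
If the magnitudes $|\xi_{ij}|$ are nonrandom and $m\le n$ is an integer, then $K_j(m)$ is the sum of the $m$ largest of $\xi_{1j}^2,\dots,\xi_{nj}^2$.

**Theorem 2.** For the agent (4), define $N_j$ by (3) with $q_{ij}(\eta)=\operatorname{Var}_\eta(P_{ij})$. For every $n$ and $0\le j\le L$,
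$$\inf_{\tilde\theta_j}\ \sup\ \mathbb E(\tilde\theta_j-\theta_j^*)^2\asymp\frac1{1+N_j},$$
where the supremum is over environments satisfying Assumption 1. Every interval with coverage at least $7/8$ over this class has worst-case expected length at least $c(1+N_j)^{-1/2}$. Moreover, for $j\ge1$,
$$N_j\asymp K_j\circ K_{j+1}\circ\dots\circ K_L(n). \tag{5}$$
All constants depend only on $L$.

**Remark 1.** The two environments in the lower bound share the same transitions and satisfy the homoscedasticity assumption of SZ. The loss therefore persists when the dynamics are known and the episodes are independent.

### 5.2. Rates under Decaying Exploration

By (2), a symmetric two-point dither has the smallest profile among laws with a given variance. This identifies the best guarantee that a variance floor can provide.

**Corollary 2 (Variance floor).** Let $\frac14\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ and $K(m)=\int_0^m\epsilon_{\lceil t\rceil}\,dt$. Every adaptive agent with $\operatorname{Var}_{ij}^+(T_{ij})\succeq\epsilon_iI$ satisfies Assumption 2 with
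$$N_j\asymp \underbrace{K\circ\dots\circ K}_{L-j+1\text{ times}}(n),\qquad 1\le j\le L .$$
The resulting rate cannot be improved over this class of agents. In particular:

1. Uniformly consistent estimation is possible if and only if $\sum_i\epsilon_i=\infty$.
2. If $\epsilon_i\asymp i^{-\alpha}$ with $0\le\alpha<1$, then $N_j\asymp n^{(1-\alpha)^{L-j+1}}$.
3. If $\epsilon_i\asymp1/i$, then $N_j$ has the order of the $(L-j+1)$-fold iterated logarithm of $n$.

**Corollary 3 (Shape of the noise).** Fix $0<\alpha<1$, let $1\le j\le L$, and put $k=L-j+1$. In (4), take $\xi_{ij}=\pm\frac12\min\{1,i^{-\alpha/2}Z_{ij}\}$, with independent fair signs and independent copies $Z_{ij}$ of a variable $Z>0$.

- **(a)** If $\mathbb EZ^{2/\alpha}<\infty$, then $N_j\asymp n^{(1-\alpha)^k}$.
- **(b)** If $\mathbb P(Z>z)=z^{-\nu}$ for $z\ge1$, with $2<\nu<2/\alpha$, then $N_j\asymp n^{1-\alpha\sum_{l=0}^{k-1}(1-2/\nu)^l}$.
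- **(c)** If instead $\xi_{ij}=\pm\frac12$ with total probability $i^{-\alpha}$, and $\xi_{ij}=0$ otherwise, then $N_j\asymp n^{1-\alpha}$.

All three schemes have variance of order $i^{-\alpha}$. They have the same order of regret under a quadratic loss centered at $1/2$, and the same rate when $L=1$.

The gap between Corollary 2 and the bound of SZ cannot be closed by a better analysis of their estimator.

**Proposition 1.** Let $0<\alpha<1$ and $\xi_{ij}=\pm\frac12i^{-\alpha/2}$ with fair signs. Consider AW-GMM with instruments $\Psi=\Phi$ and the weights in Corollary 1(2) of SZ. There is one environment, independent of $n$ and with $\theta^*=0$, in which the following hold. If $L\alpha<1$, its error for $\theta_1^*$ has exact order $n^{-(1-L\alpha)/2}$ in probability. If $L\alpha>1$, it lies on the boundary of $\Theta$ with probability tending to one.

### 5.3. The Exact Constant

Take constant effects, $X_j\equiv1$, with $\mathcal T=[-1,1]$ and $\pi^*\equiv0$. Fix $0<\alpha<1$, and define $N_j$ by (3) with $q_{ij}(\eta)=(i^{-\alpha/2}-\eta)_+^2$. Let $r_n\to0$ with $r_n^2N_1\to\infty$.

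Let $\mathcal R_j$ be the minimax mean squared error for $\theta_j^*$ over all adaptive agents with $\operatorname{Var}^+_{ij}(T_{ij})\ge i^{-\alpha}$ and all environments satisfying Assumption 1 with $\max_{k\ge1}|\theta_k^*|\le r_n$. As before, the estimator knows the agent.

**Theorem 3.** For $0\le j\le L$, we have $N_j\mathcal R_j\to1$. Here $N_L\sim n^{1-\alpha}/(1-\alpha)$ and
$$N_j\sim\frac1{1-\alpha}\Big(\frac{\alpha}{2-\alpha}\Big)^{\alpha}N_{j+1}^{1-\alpha},\qquad1\le j<L .$$

**Remark 2.** The estimator of the effects that attains this constant is exactly unbiased. Its stage-$j$ equation, for $j<L$, uses no episode beyond index $(1+o(1))\frac{2-\alpha}{\alpha}N_{j+1}$. Each stage thus uses a vanishing fraction of the episodes used by the next.

## 6. Application to Polynomial Treatments with Smooth Dynamics

The hard environments in Theorem 2 depend on $n$ and can react steeply to small perturbations. We now measure how much smoothness helps, in the polynomial model that SZ propose for pricing.

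Let $T=p^{-1/2}(\tau,\dots,\tau^p)$ for a dose $\tau\in[0,1]$. Take $\pi^*\equiv0$, scalar $X_j=S_j$, and $\lambda=1/4$. The agent plays $\tau_{ij}=\frac12+\sigma_iU_{ij}$, where the $U_{ij}$ are independent uniform variables on $[-1,1]$ and $\frac12\ge\sigma_1\ge\sigma_2\ge\dots>0$.

For $\beta=l+\gamma$ with integer $l\ge0$ and $0<\gamma\le1$, the $C^\beta$ norm of $f$ is the largest of $\|f\|_\infty,\dots,\|f^{(l)}\|_\infty$ and the $\gamma$-Hölder constant of $f^{(l)}$. The $C^0$ norm is $\|f\|_\infty$.

**Assumption 3 (Smooth response).** For $k>j$, every coordinate of $\tau\mapsto\mathbb E_{ij}^+[\Phi_{ik}\mid\tau_{ij}=\tau]$ has $C^\beta$ norm at most $2$ on $[0,1]$.

For $\beta=0$ this is no restriction. Put $F_s(m)=\int_0^m\sigma_{\lceil t\rceil}^{2s}\,dt$. For $0\le\beta\le p$, set $n_L=n$ and define backwards
$$N_j^\beta=F_p(n_j),\qquad F_\beta(n_j)=N_{j+1}^\beta\quad(1\le j<L),$$
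with $N_L^\beta=F_p(n)$ and $N_0^\beta=N_1^\beta$. Since $F_\beta\ge F_p$, the solutions exist and satisfy $0<n_1\le\dots\le n_L$.

**Theorem 4.** Over environments satisfying Assumptions 1 and 3, the minimax mean squared error for $\theta_j^*$ is of order $1/(1+N_j^\beta)$, for $0\le j\le L$. If $\sigma_i^{2p}\asymp i^{-\alpha}$ with $0<\alpha<1$, then for $j\ge1$,
$$N_j^\beta\asymp n^{\omega_j(\beta)},\qquad \omega_j(\beta)=(1-\alpha)\Big(\frac{1-\alpha}{1-\alpha\beta/p}\Big)^{L-j}.$$
In that case there is also one confidence region, built without knowledge of $\beta$, that has level $1-\delta$ under Assumption 1 alone. Whenever Assumption 3 holds, its expected $j$-th diameter is $O\big((\log\log n/N_j^\beta)^{1/2}\big)$ for fixed $\delta$.

Thus a Lipschitz response removes the loss across stages for linear dose effects, but not for quadratic ones.

## Appendix A. Main Lemmas

### A.1. Proof of Lemma 1

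If $q=0$, take $a=0$. Let $q>0$. For $\|v\|\ge1$, homogeneity and monotonicity in the threshold give
$$\mathbb E\,s_\eta(v^\top T-z)^2\ge\|v\|^2\operatorname{Var}_{\eta/\|v\|}(P)\ge q\|v\|^2. \tag{6}$$
The objective vanishes at the origin and, by (6), is positive for $\|v\|>2$. For $\|v\|\le2$ it tends to infinity with $|z|$. Minimizers therefore exist. We take the one of least norm, which is measurable in $P$.

The derivative of $s_\eta^2/2$ is $s_\eta$, so the first-order conditions are $\mathbb Ea_l=0$ and $\mathbb E[a_lT]=qe_l$. Since $xs_\eta(x)=s_\eta(x)^2+\eta|s_\eta(x)|$,
$$\mathbb Ea_l^2+\eta\,\mathbb E|a_l|=\mathbb E[a_l(v_l^\top T-z_l)]=q\,e_l^\top v_l\le q\|v_l\| .$$
Together with (6), this excludes $\|v_l\|>1$ and proves the moment bound. Finally, $a_l$ is centered and $1$-Lipschitz on a set of diameter at most $2$, so $|a_l|\le2$. ∎

### A.2. Two Environments That Are Hard to Distinguish

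**Lemma 2.** Let $\pi^*\equiv0$, and let the treatments be drawn from fixed laws independently of the past. Take a unit vector $u$, numbers $0<|b|\le1$, $G\ge1$ and $0<W_1\le\dots\le W_L$, and functions $g_k:\mathcal T\to[-1,1]$. Let $\eta_L=0$ and $0\le\eta_k\le G\sqrt{W_k/W_{k+1}}$ for $k<L$. Suppose that the functions
$$\varepsilon_k(t)=u^\top t-b-\eta_kg_k(t)\quad\text{satisfy}\quad\sum_i\mathbb E\,\varepsilon_k(T_{ik})^2\le GW_k .$$
Then, for each $j\ge1$, there are two environments satisfying Assumption 1, with scalar features and $\lambda=1/4$, whose data laws are within total variation $1/2$. Their values of $\theta_j^*$, and their values of $\theta_0^*$, differ by at least $c(1+W_j)^{-1/2}$, where $c=c(L,b,G)>0$.

**Proof.** For $k\ge j$ put
$$\gamma_k=c_*\min\{1,\sqrt{W_j}\}\,(4G/|b|)^k\,W_k^{-1/2},$$
where $c_*=c_*(L,b,G)$ is small. Both environments have $X_k=3/4$ for $k\le j$, and
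$$X_{k+1}=\frac34-\frac{\gamma_k\eta_k}{b\,\gamma_{k+1}}X_k\,g_k(T_k),\qquad j\le k<L. \tag{7}$$
The coefficient of $X_kg_k$ has modulus at most $1/4$, so all features lie in $[1/2,1]$.

The conditional mean $\mu$ of $Y$ is zero in the first environment. In the second it is
$$\mu=\sum_{k\ge j}\gamma_k\Big(X_k\,u^\top T_k-\frac34b\Big).$$
This satisfies the blip model with $\theta_k^*=\gamma_ku$ for $k\ge j$, with $\theta_k^*=0$ for $1\le k<j$, and with $\theta_0^*=-\frac34b\sum_{k\ge j}\gamma_k$. The stated separation follows. For small $c_*$ we have $|\mu|\le1/4$ and $\theta^*\in\Theta$.

Now substitute $u^\top T_k=\varepsilon_k+b+\eta_kg_k$. By (7), $\gamma_k\eta_kX_kg_k=-b\gamma_{k+1}(X_{k+1}-\frac34)$ for $k<L$. Since $X_j=3/4$ and $\eta_L=0$, the sum telescopes to
$$\mu=\sum_{k\ge j}\gamma_kX_k\,\varepsilon_k(T_k). \tag{8}$$

Let $Y=\pm1$ with probabilities $(\frac12+\mu^2\pm\mu)/2$, and let $Y=0$ otherwise. This law has mean $\mu$ and variance $1/2$. Each residual $R_{ik}$ with $k\ge1$ equals $Y_i-\mu_i$ plus a function of $H_{ik}$, so both environments are homoscedastic.

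Bounding the Kullback–Leibler divergence by the chi-squared divergence, the outcome laws at $0$ and at $\mu$ have divergence at most $4\mu^2+4\mu^4+\frac{16}7\mu^4\le5\mu^2$. States and treatments have the same law in both environments. By (8), the total divergence is at most
$$5L\sum_{k\ge j}\gamma_k^2\,GW_k\le5L^2G\,c_*^2\,(4G/|b|)^{2L}.$$
This is at most $1/2$ for small $c_*$, and Pinsker's inequality completes the proof. ∎

We use two standard consequences. Suppose two data laws are within total variation $1/2$ and their parameters differ by $\Delta$. Then every estimator has mean squared error at least $\Delta^2/16$ under one of them. Also, a set with coverage $7/8$ under both contains both parameters with probability at least $1/4$ under either.

## Appendix B. Proof of Theorem 1

We use Freedman's (1975) inequality. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $t$ in modulus with probability at most $2\exp\{-t^2/(2v+2bt/3)\}$.

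For every $j\ge0$, each entry of $A_{ij}$ is bounded by $2$, and its conditional second moments sum over $i$ to at most $W_j$.

**Coverage.** By (1), each entry of $m_j(\theta^*)=\sum_iA_{ij}R_{ij}$ is a martingale sum with $b=2M$ and $v=M^2W_j$. Freedman's inequality and a union bound give the coverage. We also obtain
$$\mathbb E\,\mathcal L(\theta^*)\le(L+1)dM^2. \tag{9}$$

**The Jacobian.** For $k\le l$, let $B_{kl}=\sum_iA_{ik}\Phi_{il}^\top$ and $\bar B_{kl}=\sum_i\mathbb E_i[A_{ik}\Phi_{il}^\top]$. Property 1 gives, for $1\le k<l$,
$$\|\bar B_{kl}\|\le\kappa\sqrt{d\,W_kW_{k+1}},$$
and for every $k\ge1$,
$$\bar B_{kk}=\sum_iw_{ik}\,I_p\otimes\mathbb E_i[X_{ik}X_{ik}^\top]\succeq\lambda W_kI .$$
For $k=0$, we have $\bar B_{00}=W_0\ge\lambda W_0$ and $\|\bar B_{0l}\|\le2\sqrt{W_0W_1}$.

Each entry of $B_{kl}-\bar B_{kl}$ is a martingale sum with $b=8$ and $v=4W_k$. Let $\mathcal G_j$ be the event that all these entries are at most $\lambda W_k/(2d)$ in modulus, for $j\le k\le l\le L$. Since $W_k\ge W_j$, we have $\mathbb P(\mathcal G_j^c)\le Ce^{-cW_j}$. On $\mathcal G_j$, for $k\ge j$, the least singular value of $B_{kk}$ is at least $\lambda W_k/2$, and $\|B_{kl}\|\le C\sqrt{W_kW_{k+1}}$ for $l>k$.

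**Induction step.** For any $\theta,\theta'$, put
$$y_k=\sqrt{W_k}\,\|\theta_k-\theta_k'\|,\qquad D_k=\|m_k(\theta)-m_k(\theta')\|/\sqrt{W_k}.$$
We have $m_k(\theta')-m_k(\theta)=\sum_{l\ge k}B_{kl}(\theta_l-\theta_l')$, and $W_{k+1}\le W_l$ for $l>k$. Hence $y_k\le C(D_k+\sum_{l>k}y_l)$ on $\mathcal G_j$ for all $k\ge j$. Backward induction gives
$$y_j\le C\max_{k\ge j}D_k\quad\text{on }\mathcal G_j. \tag{10}$$

For the pair $(\hat\theta,\theta^*)$, each $D_k$ is at most $2\sqrt{\mathcal L(\theta^*)}$. By (9) and (10), the mean squared error is at most $C/W_j+Ce^{-cW_j}$. It is also at most $4$, which gives the first bound.

If $W_j\ge x$, any two points of $\mathcal C_\delta$ have $D_k\le C\sqrt x$ for $k\ge j$. The expected diameter is then at most $C\sqrt{x/W_j}+Ce^{-cW_j}$. If $W_j<x$, the bound $\operatorname{diam}_j\mathcal C_\delta\le2$ suffices, since $x\ge1$. ∎

## Appendix C. Proof of Theorem 2

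The upper bound is Corollary 1. Let $\bar Q_j(\eta)=\sum_i\mathbb E\,s_\eta(\xi_{ij})^2$, and let $\bar N_j$ solve (3) with $\bar Q_j$ in place of $Q_j$. The map
$$\mathcal E_j(m)=\min_{\eta\ge0}\{\bar Q_j(\eta)+\eta^2m\}$$
is nondecreasing and satisfies $\mathcal E_j(tm)\ge t\mathcal E_j(m)$ for $0\le t\le1$. Constant factors therefore pass through compositions of these maps.

**Centering at the median.** Let $\xi'$ be an independent copy of a variable $\xi$ with median zero. Given $\xi$, we have $|\xi-\xi'|\ge|\xi|$ with probability at least $1/2$. Hence, for any $z$,
$$\tfrac12\mathbb E\,s_{2\eta}(\xi)^2\le\mathbb E\,s_{2\eta}(\xi-\xi')^2\le\mathbb E\big(|s_\eta(\xi-z)|+|s_\eta(\xi'-z)|\big)^2\le4\,\mathbb E\,s_\eta(\xi-z)^2 .$$
Thus $\bar Q_j(2\eta)/8\le Q_j(\eta)\le\bar Q_j(\eta)$, and so $8^{-L}\bar N_j\le N_j\le\bar N_j$.

**Lower bounds.** For $k<L$, let $\eta_k$ attain $\mathcal E_k(\bar N_{k+1})$. Then $\bar Q_k(\eta_k)\le\bar N_k$ and $\eta_k^2\le\bar N_k/\bar N_{k+1}$. Let $\eta_L=0$. Writing $\xi=t-\frac12$, choose $|g_k|\le1$ with $\eta_kg_k(t)=\xi-s_{\eta_k}(\xi)$.

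Lemma 2 applies with $u=G=1$, $b=1/2$ and $W_k=\bar N_k$, because $\varepsilon_k=s_{\eta_k}(\xi)$. This gives both lower bounds for $j\ge1$. The case $j=1$ of the lemma gives them for $\theta_0^*$.

**The composition formula.** The following comparison is a standard $K$-functional estimate (Holmstedt 1970). We have $\bar Q_j(\eta)=\int_0^\infty(\rho_j-\eta)_+^2$. Integrating $\rho_j^2\le2\eta^2+2(\rho_j-\eta)_+^2$ over $[0,m]$ gives $K_j(m)\le2\mathcal E_j(m)$. Taking $\eta=\rho_j(m)$ gives
$$\mathcal E_j(m)\le\int_0^m\{(\rho_j-\eta)^2+\eta^2\}\le K_j(m).$$
Since $\bar N_L=K_L(n)$, formula (5) follows. ∎

## Appendix D. Proof of Theorem 3

Put $\sigma_i=i^{-\alpha/2}$, $Q(\eta)=\sum_{i\le n}(\sigma_i-\eta)_+^2$ and $J(\eta)=\sum_{i\le n}(\sigma_i-\eta)_+$. Set $\eta_L=0$ and $n_L=n$. For $1\le j<L$, let $\eta_j\in(0,1)$ be the minimizer in (3), and set $n_j=\eta_j^{-2/\alpha}$.

### D.1. Solving the Recursion

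Clearly $N_L\sim n^{1-\alpha}/(1-\alpha)$. For $j<L$, the first-order condition is $J(\eta_j)=\eta_jN_{j+1}$, or
$$\sum_{i\le n}\big((n_j/i)^{\alpha/2}-1\big)_+=N_{j+1}.$$
The left side increases in $n_j$. It is asymptotic to $\frac{\alpha}{2-\alpha}n_j$ when $n_j\to\infty$ with $n_j\le n$. Inductively $N_{j+1}\to\infty$ and $N_{j+1}=o(n)$, so $n_j\sim\frac{2-\alpha}\alpha N_{j+1}$. Therefore
$$N_j=Q(\eta_j)+\eta_jJ(\eta_j)=\sum_{i\le n_j}\sigma_i(\sigma_i-\eta_j)\sim\frac{\alpha\,n_j^{1-\alpha}}{(1-\alpha)(2-\alpha)} .$$
This is the stated formula. It also shows that, for $1\le j<L$,
$$\eta_j\to0,\qquad J(\eta_j)\to\infty,\qquad n_j=o(n_{j+1}),\qquad N_j=o(N_{j+1}).$$

### D.2. Upper Bound

Use the consecutive blocks $I_j=\{i:n_{j-1}<i\le n_j\}$, with $n_0=0$. For $i\in I_j$, let
$$a_{ij}=\sigma_i(\sigma_i-\eta_j)\frac{T_{ij}-\mathbb E_{ij}^+T_{ij}}{\operatorname{Var}_{ij}^+(T_{ij})},\qquad W_j=\sum_{i\in I_j}\sigma_i(\sigma_i-\eta_j).$$
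Then $\mathbb E_{ij}^+[a_{ij}T_{ij}]=\sigma_i(\sigma_i-\eta_j)$ and $\mathbb E_{ij}^+a_{ij}^2\le(\sigma_i-\eta_j)^2$. Also $W_j=N_j-O(n_{j-1}^{1-\alpha})\sim N_j$. Define backwards
$$\hat\theta_j=\frac1{W_j}\sum_{i\in I_j}a_{ij}\Big(Y_i-\sum_{k>j}\hat\theta_kT_{ik}\Big).$$
With $\Delta_j=\hat\theta_j-\theta_j^*$ and $B_{jk}=\sum_{i\in I_j}a_{ij}T_{ik}$, we have
$$W_j\Delta_j=Z_j-\sum_{k>j}B_{jk}\Delta_k. \tag{11}$$
By (1), $Z_j$ is the sum over $I_j$ of the variables $a_{ij}(Y_i-\sum_{k>j}\theta_k^*T_{ik})$, each centered at its conditional mean.

Let $\mathcal H_j$ be generated by the episodes before $I_j$. Then $\mathbb E[Z_j\mid\mathcal H_j]=0$ and
$$\mathbb E[Z_j^2\mid\mathcal H_j]\le(1+Lr_n)^2Q(\eta_j).$$
Next, $|B_{jk}|\le\Gamma_j:=\sum_{i\in I_j}|a_{ij}|$. Splitting $\Gamma_j$ into its predictable and martingale parts gives, for $j<L$,
$$\mathbb E[\Gamma_j^2\mid\mathcal H_j]\le\big(J(\eta_j)+\sqrt{Q(\eta_j)}\big)^2=(1+o(1))\,\eta_j^2N_{j+1}^2,$$
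since $Q\le J$ and $J(\eta_j)\to\infty$.

We show by backward induction that $\mathbb E[\Delta_j\mid\mathcal H_j]=0$ and $\mathbb E[\Delta_j^2\mid\mathcal H_j]\le(1+o(1))/N_j$, with nonrandom $o(1)$ terms that are uniform over agents and environments. The case $j=L$ follows from the bound on $Z_L$.

For $j<L$, both $Z_j$ and $B_{jk}$ are $\mathcal H_{j+1}$-measurable. The last sum in (11) therefore has mean zero given $\mathcal H_{j+1}$ and is conditionally orthogonal to $Z_j$. By Minkowski's inequality and $N_k=o(N_{k+1})$, its second moment given $\mathcal H_{j+1}$ is at most $(1+o(1))\Gamma_j^2/N_{j+1}$. Thus $\Delta_j$ is conditionally centered, and
$$W_j^2\,\mathbb E[\Delta_j^2\mid\mathcal H_j]\le(1+o(1))\{Q(\eta_j)+\eta_j^2N_{j+1}\}=(1+o(1))N_j .$$

Finally, let $\hat\theta_0=n^{-1}\sum_i(Y_i-\sum_{k\ge1}\hat\theta_kT_{ik})$. Its root mean squared error is at most $Mn^{-1/2}+\sum_{k\ge1}(\mathbb E\Delta_k^2)^{1/2}\le(1+o(1))N_1^{-1/2}$.

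### D.3. Lower Bound

Here the states are trivial, and the agent supplies the masking. Fix $j\ge1$ and $b\in(0,1)$. The agent plays $T_{ik}=b_{ik}+\sigma_i\zeta_{ik}$ with fresh fair signs $\zeta_{ik}$. It uses $b_{ik}=0$ for $k<j$, and
$$b_{ij}=\min\{b,1-\sigma_i\},\qquad b_{i,k+1}=-\zeta_{ik}\min\Big\{\frac{1-\eta_k}{\eta_k}\sigma_i,\ 1-\sigma_i\Big\}\quad(j\le k<L).$$
Each $b_{ik}$ is a function of earlier treatments. The treatments lie in $[-1,1]$ and have conditional variance $\sigma_i^2$.

Let $\gamma_j=1$, $\gamma_{k+1}=\gamma_k\eta_k/(1-\eta_k)$, and $\ell_i=\sum_{k\ge j}\gamma_kT_{ik}-b$. For $|t|\le r_n$, let $Y_i\in\{-1,1\}$ have conditional mean $t\ell_i$. For large $n$ this environment is admissible, with $\theta_j^*=t$ and $\theta_0^*=-bt$. Collecting the terms in each sign gives
$$\ell_i=(b_{ij}-b)+\sum_{k\ge j}\gamma_k\zeta_{ik}\frac{(\sigma_i-\eta_k)_+}{1-\eta_k}.$$
The first term vanishes for all but finitely many $i$. Since $\eta_k\to0$, unrolling (3) yields
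$$\sum_i\mathbb E\ell_i^2=O(1)+(1+o(1))\sum_{k\ge j}\eta_j^2\cdots\eta_{k-1}^2\,Q(\eta_k)=(1+o(1))N_j .$$
The Fisher information for $t$ is $\sum_i\mathbb E[\ell_i^2/(1-t^2\ell_i^2)]=(1+o(1))N_j$, uniformly in $|t|\le r_n$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $r_n^{-1}\cos^2(\pi t/(2r_n))$ on $[-r_n,r_n]$ has information $\pi^2/r_n^2=o(N_j)$. Hence $\liminf N_j\mathcal R_j\ge1$. Taking $j=1$ also gives $\liminf N_0\mathcal R_0\ge b^2$, and we let $b\uparrow1$. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** For a unit vector $u$, the variable $u^\top T$ is a polynomial in $\tau-\frac12$ whose nonconstant coefficients have norm at least $c$. The covariance matrix of $(U,\dots,U^p)$ is nonsingular. Hence $\operatorname{Var}_0(P_{ij})\ge q_i:=c\sigma_i^{2p}$. Let $\tilde a_{ij}$ be the instrument from Lemma 1 with $\eta=0$ and $q=q_i$.

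By Taylor's theorem, each response coordinate in Assumption 3 is an affine function of $T$ with bounded coefficients, plus a remainder of modulus at most $C|\tau-\frac12|^\beta$. Therefore, for $k>j$,
$$\big\|\mathbb E_{ij}^+[\tilde a_{ijl}\Phi_{ik}]\big\|\le Cq_i+C\sqrt{q_i}\,\sigma_i^\beta\le C\sigma_i^{p+\beta}. \tag{12}$$
Set $a_{ij}=\min\{1,(n_j-i+1)_+\}\,\tilde a_{ij}$. Property 1(a) holds with $W_j=cN_j^\beta$. By (12) and Cauchy–Schwarz, the sum in Property 1(b) is at most
$$C\int_0^{n_j}\sigma_{\lceil t\rceil}^{p+\beta}\,dt\le C\sqrt{F_p(n_j)F_\beta(n_j)}=C\sqrt{N_j^\beta N_{j+1}^\beta}.$$
Theorem 1 gives the upper bound.

**Lower bound.** Write $\xi=\tau-\frac12$. Choose a unit vector $u$ and $c_0>0$ with $u^\top T-b=c_0\xi^p$, where $b=-c_0(-\frac12)^p$. Then $0<|b|\le1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. For $k<L$, put $h_k=\sigma_{\lceil n_k\rceil}$ and
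$$g_k=c_1h_k^\beta\,(\xi/h_k)^p\chi(\xi/h_k),\qquad\eta_k=(c_0/c_1)\,h_k^{p-\beta}.$$
For a small $c_1=c_1(p)$, the $C^\beta$ norm of $g_k$ is at most one. Take $g_L=0$ and $\eta_L=0$.

The residual $\varepsilon_k=c_0\xi^p(1-\chi(\xi/h_k))$ vanishes in episodes $i\ge\lceil n_k\rceil$. Hence $\sum_i\mathbb E\varepsilon_k(T_{ik})^2\le c_0^2N_k^\beta$, and the same bound holds for $k=L$. Since $\sigma_{\lceil t\rceil}\ge h_k$ for $t\le n_k$, we also have
$$h_k^{2(p-\beta)}\le F_p(n_k)/F_\beta(n_k)=N_k^\beta/N_{k+1}^\beta .$$
So Lemma 2 applies with $W_k=N_k^\beta$ and $G=G(p)$.

It remains to check Assumption 3 for the transitions (7). Treatments before stage $j$ do not affect later features. For $j\le k<l$, the feature $X_l$ is affine in $g_k(\tau_k)$, with slope of modulus at most one. Given $H_k$, its coefficients and $T_l$ are independent of $\tau_k$. Each response coordinate is therefore bounded by one and has the form $z_0+z_1g_k(\tau)$ with $|z_1|\le1$, as required.

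**Power laws and adaptation.** For large $m$, we have $F_p(m)\asymp m^{1-\alpha}$ and $F_\beta(m)\asymp m^{1-\alpha\beta/p}$. This gives the exponents $\omega_j(\beta)$.

Take $1+\lceil\log n\rceil$ equally spaced values $\beta'$ in $[0,p]$, including both endpoints. Intersect their confidence regions, dividing the error probability $\delta$ equally among them. Coverage uses only Property 1(a), which holds for each grid value in every environment.

If Assumption 3 holds for $\beta$, then (12) also holds for the nearest grid value $\beta'\le\beta$. The function $\omega_j$ is Lipschitz, so $N_j^{\beta'}\asymp N_j^\beta$. Theorem 1, applied to that grid value, gives the diameter bound. ∎

## Appendix F. Proofs of the Corollaries and Proposition 1

**Corollary 1.** The threshold $\eta_j>0$ exists because $Q_j$ is continuous, $Q_j(0)\ge N_j$, and $Q_j(1)=0$. Lemma 1 gives Property 1(a) with $W_j=N_j/2$. For $j<L$, equation (3) gives $N_j\le N_j/2+\eta_j^2N_{j+1}$, so $\eta_j^2\ge W_j/(2W_{j+1})$. Since $\|\Phi_{ik}\|\le2$, Lemma 1 bounds the sum in Property 1(b) by $2W_j/\eta_j\le2\sqrt{2W_jW_{j+1}}$. ∎

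**Corollary 2.** By (2), we may take $q_{ij}(\eta)=(\sqrt{\epsilon_i}-\eta)_+^2$. This is exactly the profile of (4) with $\xi_{ij}=\pm\sqrt{\epsilon_i}$, for which $K_j=K$ on $[0,n]$. Theorem 2 gives the formula for $N_j$ and its optimality. The iterates of $K$ tend to infinity exactly when $K$ does. For large $m$, we have $K(m)\asymp m^{1-\alpha}$ in the second case and $K(m)\asymp\log m$ in the third. ∎

**Corollary 3.** We compute $K_j$ and apply (5).

(a) We have $\Lambda_j(x/2)\le\sum_i\mathbb P(Z^{2/\alpha}>ix^{2/\alpha})\le x^{-2/\alpha}\mathbb EZ^{2/\alpha}$. Hence $K_j(m)\le Cm^{1-\alpha}$, which bounds $N_j$ above. The variance is at least $ci^{-\alpha}$, so Corollary 2 bounds $N_j$ below.

(b) Let $n_*=n^{1-\alpha\nu/2}$. For $0<x<1$, the sum $\Lambda_j(x/2)=\sum_i\min\{1,i^{-\alpha\nu/2}x^{-\nu}\}$ lies between $\min\{n,n_*x^{-\nu}\}$ and $Cn_*x^{-\nu}$. For $x\ge1$, $\Lambda_j(x/2)=0$. Thus, for $cn_*\le m\le n$,
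$$K_j(m)\asymp\int_0^1x\min\{m,n_*x^{-\nu}\}\,dx\asymp n_*(m/n_*)^{1-2/\nu}.$$
Iterating gives $N_j\asymp n_*(n/n_*)^{(1-2/\nu)^k}$, which is the stated power of $n$.

(c) Here $K_j(m)=\frac14\min\{m,\sum_{i\le n}i^{-\alpha}\}$. ∎

**Proposition 1.** Let $X_1=1$. Let $X_{j+1}=1$ if $T_j>\frac12$, and $X_{j+1}=\frac12$ otherwise. Let $Y$ be an independent fair sign, so that $\theta^*=0$.

Write $\xi_{ij}=\sigma_i\zeta_{ij}$ with $\sigma_i=\frac12i^{-\alpha/2}$. The weight of SZ is $X_{ij}^2/\sigma_i$, so their weighted instrument is $X_{ij}^3\zeta_{ij}$. Their equations for $j\ge1$ are $\sum_{k\ge j}B_{jk}\theta_k=Z_j$, where
$$B_{jk}=\sum_iX_{ij}^3\zeta_{ij}X_{ik}T_{ik},\qquad Z_j=\sum_iX_{ij}^3\zeta_{ij}Y_i .$$
These are sums of independent bounded terms, so their fluctuations are $O_P(\sqrt n)$. Their means satisfy
$$\mathbb EB_{jj}\asymp n^{1-\alpha/2},\qquad \mathbb EB_{j,j+1}=\tfrac n8\,\mathbb EX_j^3,\qquad\mathbb EB_{jk}=0\ \ (k>j+1),\qquad\mathbb EZ_j=0 .$$
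Moreover, $Z_L/\sqrt n$ has a nondegenerate normal limit.

With probability tending to one, the full triangular system has a unique root $\tilde\theta$. Its last coordinate has exact order $n^{(\alpha-1)/2}$ in probability. In each back-substitution, $B_{j,j+1}\tilde\theta_{j+1}$ dominates $Z_j$ and the other known terms. Each step therefore multiplies the order by $n^{\alpha/2}$. Thus $\tilde\theta_1$ has exact order $n^{(L\alpha-1)/2}$, and the equation for the policy value gives $\tilde\theta_0=O_P(n^{(L\alpha-1)/2})$.

If $L\alpha<1$, the root lies in $\Theta$ with probability tending to one, and it then equals the AW-GMM estimate. If $L\alpha>1$, the root lies outside $\Theta$ with probability tending to one. It is the only stationary point of the strictly convex GMM criterion, so the minimizer over $\Theta$ then lies on the boundary. ∎
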